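# The Limits of Parameter-Free Instance-Optimal Clustering in the Labeled Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Ariu, Proutiere and Yun proposed an algorithm for the Labeled Stochastic Block Model (LSBM) that knows neither the parameters nor the number of clusters, yet has instance-optimal expected error when clusters have linear size and degrees are $O(\log n)$. We ask how far such a guarantee extends. We keep the numbers of clusters and labels fixed and the likelihood ratios bounded. We allow any density and any diverging cluster sizes, provided the information per node is $\omega(\log n)$.

We prove two lower bounds. The first is a *resolution limit*, governed by an explicit ratio $\Gamma$. Below $\Gamma=1$, every algorithm with the optimal error exponent on a certain coarser instance, conditionally on typical memberships, merges two clusters with high probability, although exact recovery is possible. Above $\Gamma=1$, one parameter-free estimator attains the optimal conditional exponent. Under the separation assumption of Ariu et al., the critical cluster size is of order $\min\{\sqrt n,d/\log n\}$, where $d$ is the degree scale.

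The second is a *floor* on the expected error. For fixed cluster proportions and the same separation assumption, instance optimality extends to every vanishing density and fails at constant density, even if the proportions are known. The optimal exponent is attainable on all such instances down to $(1-\alpha_1)^n$ expected errors and no further, where $\alpha_1$ is the smallest proportion.

The lower bounds apply to all algorithms. The matching estimator is an exhaustive search.

## 1 Introduction

A clustering algorithm is instance-optimal if, on each model, it errs as rarely as the best algorithm designed for that model. Ariu et al. (2025) study this property in the LSBM of Heimlicher et al. (2012). Their main theorem states that a single algorithm, IAC, which is told nothing about the model, matches the instance-specific lower bound of Yun and Proutiere (2016). The match holds with high probability and in expectation. The lower bound covers all densities with diverging degree, but the guarantee for IAC requires degrees $O(\log n)$ and clusters of linear size.

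We show that these restrictions cannot simply be removed. A guarantee in expectation forces an algorithm to ignore every spurious cluster that arises by chance more often than its error rate permits. It must then ignore real clusters that look the same. We quantify this effect and give an estimator that matches the resulting bounds.

**The Labeled Stochastic Block Model.** Each of $n$ nodes $v$ independently receives a cluster $\sigma(v)\in[K]$ with law $\alpha$, where $0<\alpha_1\le\dots\le\alpha_K$. Given $\sigma$, each pair independently receives a label $A_{uv}\in\{0,\dots,L\}$ with law $p(\sigma(u),\sigma(v))$. The array $p$ is symmetric, with positive entries $p(i,j,\ell)$. We do not require $0$ to be the most frequent label.

The integers $K\ge2$ and $L\ge1$ are fixed, while the *instance* $(\alpha,p)$ may depend on $n$. Put
$$\bar p=\max_{i,j,\ \ell\ge1}p(i,j,\ell),\qquad d=n\bar p,\qquad m=n\alpha_1 .$$
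Ariu et al. take $\alpha$ fixed, $d\to\infty$ and $d=O(\log n)$. They also assume the following, for positive constants $\eta,\epsilon,\kappa$.

- **(A1)** $p(i,j,\ell)\le\eta\,p(i,k,\ell)$ for all $i,j,k,\ell$.
- **(A2)** $\sum_k\sum_{\ell\ge1}(p(i,k,\ell)-p(j,k,\ell))^2\ge\epsilon\bar p^2$ for all $i\ne j$.
- **(A3)** $np(i,j,\ell)\ge d^\kappa$ for all $i,j$ and $\ell\ge1$.

### 1.1 Notation

An algorithm $\pi$ maps the labels to a partition of the nodes, possibly at random. Its error $\varepsilon^\pi$ is the least number of nodes that must be moved to obtain the true partition. Empty clusters are ignored. Thus $\mathbb E[\varepsilon^\pi]$ lies between the probability of a wrong partition and $n$ times that probability. The letters $c,C$ denote positive constants that may change between lines.

For distributions $x,y$ and $t\in[0,1]$, let $\mathrm{kl}(x,y)$ be the Kullback–Leibler divergence, and let
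$$H^2(x,y)=\sum_\ell(\sqrt{x_\ell}-\sqrt{y_\ell})^2,\qquad R_t(x,y)=-\log\sum_\ell x_\ell^{1-t}y_\ell^t .$$
We use two divergences of an instance:
$$D(\alpha,p)=\min_{i\ne j}\max_t\sum_k\alpha_kR_t(p(i,k),p(j,k)),$$
$$E(\alpha,p)=\min_{i\ne j}\max_t\Big(-\log\sum_k\alpha_ke^{-R_t(p(i,k),p(j,k))}\Big).$$
By the minimax theorem and the Gibbs variational formula, $D$ is the divergence used by Ariu et al. Under (A1), $e^{-C\bar p}D\le E\le D$ (Lemma A.1), so the two agree to first order when $\bar p=o(1)$.

Our standing assumptions are (A1) and

- **(B)** $m\to\infty$ and $nD=\omega(\log n)$.

For fixed $\alpha$ under (A1) and (A2), condition (B) says exactly that $d=\omega(\log n)$.

### 1.2 Main Results

**Benchmarks.** Say that $\pi$ has *level* $\lambda$ on an instance if $\mathbb E[\varepsilon^\pi\mid\sigma]\le e^{-\lambda}$ with probability tending to one over $\sigma$. We call $\pi$

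- *conditionally optimal* if it has level $(1-o(1))nD$;
- *optimal in expectation* if $\mathbb E[\varepsilon^\pi]\le e^{-(1-o(1))nE}$.

When $\bar p=o(1)$, the second property implies the first, by Markov's inequality. The next proposition justifies both names.

**Proposition 1.1.** *Assume (A1) and (B).*

*(i) Every level $\lambda$ satisfies $\lambda\le(1+o(1))nD$, and every algorithm has $\mathbb E[\varepsilon^\pi]\ge e^{-(1+o(1))nE}$.*

*(ii) If $D=\Omega(\bar p)$ and $H^2(p(i,i),p(j,j))=\Omega(\bar p)$ for all $i\neq j$, then maximum likelihood with known $p$ is optimal in expectation.*

At constant density, $D$ can therefore be unattainable in expectation even with known parameters. For three equally likely clusters with edge probabilities $a$ within and $b\ne a$ across,
$$E=-\log\tfrac{1+2B}{3}<-\tfrac23\log B=D,\qquad B=B(a,b):=\sqrt{ab}+\sqrt{(1-a)(1-b)}.$$

**A sharp resolution limit.** A *merger* is a surjection $f:[K]\to[N]$ with $2\le N<K$. It defines the coarser instance
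$$\alpha^f_a=\sum_{f(i)=a}\alpha_i,\qquad p^f(a,b)=\sum_{f(i)=a,\ f(j)=b}\frac{\alpha_i\alpha_j}{\alpha^f_a\alpha^f_b}\,p(i,j).$$
Let $D_f=D(\alpha^f,p^f)$, and define
$$G_f=\frac{n^2}2\sum_{i,j}\alpha_i\alpha_j\,\mathrm{kl}\big(p(i,j),p^f(f(i),f(j))\big),\qquad \Gamma(\alpha,p)=\min_f\frac{G_f}{nD_f}. \tag{1}$$
A ratio with zero denominator is $\infty$, and $\Gamma=\infty$ if $K=2$. The numerator is the evidence that the whole graph carries against the merger. The denominator is the evidence that one node carries about its cluster in the merged model.

**Theorem 1.2.** *Assume (A1) and (B).*

*(i) Suppose $\limsup G_f/(nD_f)<1$. Every algorithm that is conditionally optimal on $(\alpha^f,p^f)$ returns the merged partition on $(\alpha,p)$ with probability tending to one. It then misclassifies at least $(1-o(1))m$ nodes.*

*(ii) If $\liminf\Gamma>1$, the parameter-free algorithm CAC of Section 3 is conditionally optimal on $(\alpha,p)$.*

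*(iii) If $\limsup\Gamma<1$, then along a subsequence there is a merger as in (i) that satisfies (A1), (B) and $\lim\Gamma(\alpha^f,p^f)\ge1$.*

*(iv) Another parameter-free algorithm recovers the partition exactly with probability tending to one, whatever the value of $\Gamma$.*

By (i) and (iii), the set of instances in (ii) cannot be enlarged, boundary cases aside. By (iv), the failure in (i) is caused by the optimality requirement and not by a lack of information. With $K$ unknown, optimality in expectation and optimality with high probability can thus be incompatible.

For example, take two equally likely communities with constant edge probabilities $a$ within and $b\ne a$ across. Inside one of them, plant a group of expected size $m\asymp\sqrt n$ with constant internal edge probability $a'\ne a$. Merging the group with its community gives $G_f\sim m^2\,\mathrm{kl}(a',a)/2$ and $D_f\to-\log B(a,b)$. The other mergers have $G_f=\Omega(mn)$. The threshold is therefore
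$$m=\sqrt{\frac{2n\log(1/B(a,b))}{\mathrm{kl}(a',a)}}.$$

**A floor on the expected error.** Let $\varphi=\log\frac1{1-\alpha_1}$. Obtain $(\alpha^-,p^-)$ by deleting cluster 1 and renormalizing $\alpha$; this model has a single cluster if $K=2$. Put
$$J=\min_{j\ge2}\sum_{k\ge2}\alpha^-_k\,\mathrm{kl}(p(1,k),p(j,k)).$$

**Theorem 1.3.** *Assume (A1) and (B).*

*(i) Suppose $\pi$ has expected error at most $e^{-\lambda}$ on $(\alpha^-,p^-)$, where $\lambda=\omega(\log n)$ and $\limsup nJ/\lambda<1$. Then $\mathbb E[\varepsilon^\pi]\ge e^{-n\varphi}$ on $(\alpha,p)$ for large $n$.*

*(ii) If $\Gamma\to\infty$, then $\mathbb E[\varepsilon^{\rm CAC}]\le e^{-(1-o(1))nE}+n\,e^{-(1-o(1))n\varphi}$.*

**How dense the graph can be.** We first keep the proportions fixed, as Ariu et al. do.

**Corollary 1.4.** *Fix $\alpha$.*

*(i) Under (A1), (A2) and $d=\omega(\log n)$, we have $\mathbb E[\varepsilon^{\rm CAC}]\le e^{-(1-o(1))n\min\{E,\varphi\}}$. In particular, CAC is optimal in expectation whenever $\bar p=o(1)$.*

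*(ii) For every $r>\varphi$ there are two fixed arrays $p',p''$, with $L=1$ and satisfying (A1)–(A3), such that no algorithm has expected error at most $e^{-(1-o(1))n\min\{E,r\}}$ on both. This holds even if the algorithm knows $K$ and $\alpha$. On each array, maximum likelihood with known $p$ is optimal in expectation.*

**How small the clusters can be.** Let $m_*=\min\{\sqrt n,\ d/\log n\}$.

**Corollary 1.5.** *(i) Under (A1), (A2) and (B), CAC is conditionally optimal if $m=\omega(m_*)$. It is optimal in expectation if $m=\omega(d)$.*

*(ii) Both scales are tight. Let $d=\omega(\log n)$ and $d\le 3n/4$. There is a two-cluster instance, with equal proportions and this $d$, such that every algorithm $\pi$ with expected error $e^{-\Omega(d)}$ on it has the following defects, for any given $m\to\infty$.*

- *If $m=o(m_*)$, then on some three-cluster instance $\pi$ misclassifies $(1-o(1))m$ nodes with high probability.*
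- *If $m=o(d)$, then on some three-cluster instance $\mathbb E[\varepsilon^\pi]\ge e^{-(1+o(1))m}$, while $e^{-\Omega(d)}$ is attainable with known $p$.*

*The three-cluster instances have the given $m$ and $d$. All these instances satisfy (A1)–(A3) and (B).*

## 2 Related Work

We review the recovery guarantees closest to ours, and then the sources of our methods.

### 2.1 Community Detection in the SBM

**Exact recovery.** Abbe and Sandon (2015) reach the exact recovery threshold of the general SBM, with clusters of linear size, without knowing the parameters. Yun and Proutiere (2016) give instance-specific guarantees with high probability in the LSBM.

**The number of clusters.** Wang and Bickel (2017) study penalized likelihood and analyze underfitting through merged blocks. Cerqueira et al. (2026) prove strong consistency with a penalty of order $\log n$. Jin et al. (2020) prove lower bounds by constructing indistinguishable models with different $K$. The two instances in Theorem 1.2(i) can be distinguished consistently, so that approach does not apply here.

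### 2.2 Comparison with Previous Work on Optimal Recovery Rates

Optimal exponents for homogeneous models are due to Zhang and Zhou (2016), Gao et al. (2017) and Xu et al. (2020).

Two recent papers give efficient algorithms with guarantees in expectation for the general SBM beyond logarithmic degree. Zhou (2026) matches the one-node oracle risk up to a constant factor, for well-conditioned block matrices with $n\bar p^2=O(1)$. Liu et al. (2026) attain the exponent $nD$ for every $\bar p=o(1)$ with diverging degree. Both papers take $K$ as known and assume clusters of linear size. For $L=1$, known $K$ and a known lower bound on $\alpha_1$, the last sentence of Corollary 1.4(i) is essentially the result of Liu et al.

In these results, and in that of Ariu et al., unknown parameters cost nothing at first order. To our knowledge, the threshold $\Gamma=1$, the exact floor $\varphi$ and the two critical cluster sizes are new.

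### 2.3 Other Related Work

**Order estimation and adaptation.** The conflict between overestimating and underestimating the order of a model is classical (Merhav et al., 1989; Finesso et al., 1996; Gassiat and Boucheron, 2003). Our lower bounds use the change of measure behind Stein's lemma, as that literature does, and are close in spirit to Brown and Low (1996). Devroye et al. (2016) find analogous limits on the confidence of mean estimators. Selecting the coarsest model that survives all comparisons is the principle of Lepski (1990). Our Hellinger union bound follows Barron and Cover (1991).

**Resolution limits.** Square-root resolution limits are known for particular criteria, such as modularity (Fortunato and Barthélemy, 2007) and description length (Peixoto, 2013). The scale $\sqrt n$ is also the reach of known efficient algorithms for planted cliques (Alon et al., 1998). Theorem 1.2 concerns all algorithms, regardless of criterion or running time.

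## 3 Coarsest Acceptable Clustering Algorithm

Coarsest Acceptable Clustering (CAC) keeps a model unless a competitor beats its log-likelihood by more than the model's own error exponent, plus a counting penalty.

A *candidate* $\theta=(\tau,q)$ has two parts. The first is a surjection $\tau$ from the nodes onto $[N]$, for some $N\ge2$. We call its fibers *cells*. The second is a symmetric $N\times N$ array $q$ of label distributions whose entries are positive multiples of $n^{-3}$. Write $q_{uv}=q(\tau(u),\tau(v))$, including when $u=v$. Candidates must be separated:
$$S(\theta):=\min_{\tau(u)\ne\tau(v)}\sum_wH^2(q_{uw},q_{vw})\ \ge\ 200LN^2\log n. \tag{2}$$

Let $\nu$ be the size of the smallest cell, and let $\chi=(\log\nu)/100$. The log-likelihood and the *tolerance* of $\theta$ are
$$\Lambda(\theta)=\sum_{u<v}\log q_{uv}(A_{uv}),$$
$$T(\theta)=\min_{\tau(u)\ne\tau(v)}\max_t\sum_w\min\big\{R_t(q_{uw},q_{vw}),\ \chi H^2(q_{uw},q_{vw})\big\}.$$
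Without the cap $\chi H^2$, the tolerance would be the exponent $nD$ of the candidate. The cap prevents a candidate from gaining a large tolerance through tiny cells or extreme probabilities.

Finally, let $h(\tau,\tau')$ be the largest number of disjoint pairs of nodes, each of which is together in one of the two partitions and apart in the other.

**Algorithm 1 (CAC).**

1. Call a candidate $\theta=(\tau,q)$ *acceptable* if every candidate $\theta'=(\tau',q')$, with $N'$ cells, satisfies
$$\Lambda(\theta')-\Lambda(\theta)\le T(\theta)+\big(5h(\tau,\tau')+4LN'^2\big)\log n .$$
2. Among the acceptable candidates with the fewest cells, choose one with the largest $\Lambda$.
3. Return its partition. If no candidate exists, return any partition.

A maximizer of $\Lambda$ is always acceptable, so the algorithm is well defined.

## 4 Theoretical Guarantees

This section proves the two theorems from the lemmas in Appendix A and from Proposition 4.2, whose proof is in Appendix B. Proposition 1.1 and the corollaries are proved in Appendix C.

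Let $n_i$ be the size of cluster $i$, and put
$$\Delta_{ij}=\max_t\sum_kn_kR_t(p(i,k),p(j,k)),\qquad\Delta=\min_{i\ne j}\Delta_{ij}.$$
Since $m\to\infty$, with high probability $n_i=(1+o(1))n\alpha_i$ for all $i$. In that case $\Delta=(1+o(1))nD$.

### 4.1 Lower Bounds

Call two distributions *comparable* if the ratios of their masses lie between two positive constants. By (A1) and symmetry, all the $p(i,j)$ and their averages are comparable.

**Proposition 4.1.** *Assume $m\to\infty$. Let $f$ be a merger, and let $q$ be a symmetric array with each $q(f(i),f(j))$ comparable to $p(i,j)$. Define $G_f(q)$ as in (1), with $q$ in place of $p^f$. Suppose $\pi$ has level $\lambda\to\infty$ on $(\alpha^f,q)$ and $\limsup G_f(q)/\lambda<1$. Then on $(\alpha,p)$, the algorithm returns the partition of $f\circ\sigma$ with probability tending to one.*

*Proof.* The memberships $f\circ\sigma$ are i.i.d. with law $\alpha^f$. So with high probability the level bound holds at $f\circ\sigma$, and $n_i=(1+o(1))n\alpha_i$ for all $i$. Fix such a $\sigma$.

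Let $P$ and $Q$ be the laws of the labels under $(\sigma,p)$ and $(f\circ\sigma,q)$. They are products of comparable factors, with total Kullback–Leibler divergence at most $(1+o(1))G_f(q)$. The event that $\pi$ does not return the merged partition has $Q$-probability at most $e^{-\lambda}$. By Lemma A.2(b), its $P$-probability tends to zero. ∎

*Proof of Theorem 1.2(i) and (iii).* By Lemma A.1(c), a merger as in (i) has
$$nD_f>G_f\ge c\,m\,nD=\omega(\log n).$$
It therefore satisfies (B), and it inherits (A1) by averaging. Part (i) is Proposition 4.1 with $q=p^f$.

For (iii), pass to a subsequence along which all the ratios in (1), for the instance and for its mergers, converge in $[0,\infty]$. Among the mergers with limiting ratio below 1, choose $f$ with the fewest clusters.

Suppose that a merger $g$ of $(\alpha^f,p^f)$ also has limiting ratio below 1, and let $G'$ be its numerator. Lemma A.1(c) gives $G'\ge c\,m\,nD_f=\omega(G_f)$. Since $p^f$ is the average of $p$,
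$$G_{g\circ f}=G_f+G'=(1+o(1))G'.$$
Then $g\circ f$ has limiting ratio below 1 and fewer clusters, a contradiction. ∎

*Proof of Theorem 1.3(i).* Let $j$ attain the minimum in $J$, and fix a node $v$. Consider two laws for the labels and the memberships of the other nodes:

- $P_v$ is the law under $(\alpha,p)$, given that cluster 1 equals $\{v\}$;
- $Q_v$ is the law under $(\alpha^-,p^-)$, given that $\sigma(v)=j$.

Under each law, the $n-1$ pairs $(\sigma(w),A_{vw})$ are i.i.d. Their two distributions are comparable and have divergence $J$. Given these pairs, everything else has the same law under $P_v$ and $Q_v$.

Consider the partition that puts $v$ in cluster $j$ and every other node in its own cluster. Under $Q_v$, the algorithm fails to return it with probability at most $e^{-\lambda}/\alpha^-_j\le ne^{-\lambda}$. By Lemma A.2(b), the algorithm returns it with $P_v$-probability $1-o(1)$. Under $P_v$ this partition is wrong, unless cluster $j$ is empty, which has probability $o(1)$.

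The conditioning events for different $v$ are disjoint. Hence
$$\mathbb E[\varepsilon^\pi]\ge(1-o(1))\,n\alpha_1(1-\alpha_1)^{n-1}\ge e^{-n\varphi}.\qquad∎$$

### 4.2 Performance of CAC

For a fixed $\delta\in(0,1)$, call $\sigma$ *$\delta$-typical* if $\delta n\alpha_i\le n_i\le n\alpha_i/\delta$ for all $i$.

**Proposition 4.2.** *Assume (A1), (B) and $\liminf\delta^3\Gamma>1$. Uniformly over $\delta$-typical $\sigma$,*
$$\mathbb P(\varepsilon^{\rm CAC}>0\mid\sigma)\le e^{-(1-o(1))\Delta}.$$

The main difficulty is that $\Gamma$ involves only finitely many mergers, while CAC searches over all partitions and parameters. We show that a candidate with too few cells can compete only if it agrees with a merger on all but $O(1)$ nodes. Its tolerance is then at most $(1+o(1))nD_f/\delta$, which gives the sharp constant.

*Proof of Theorem 1.2(ii).* Apply Proposition 4.2 with $\delta$ close enough to 1, and use $\varepsilon^{\rm CAC}\le n=e^{o(nD)}$. ∎

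*Proof of Theorem 1.3(ii).* Proposition 4.2 now applies for every $\delta$. By Jensen's inequality and Lemma A.1(b), the $\delta$-typical memberships contribute at most
$$n\,(\mathbb Ee^{-\Delta})^{1-o(1)}\le e^{-(1-o(1))nE}.$$
For the other memberships we use binomial tail bounds. Since $\alpha_1\le1/2$, for small $\delta$,
$$\mathbb P(n_i>n\alpha_i/\delta)\le(e\delta)^{m/\delta}\le e^{-2m}\le e^{-n\varphi}.$$
Markov's inequality applied to $\delta^{n_i}$ gives $\mathbb P(n_i<\delta n\alpha_i)\le e^{-nb(\alpha_i)}$, where
$$b(a)=-\log(1-(1-\delta)a)-a\delta\log(1/\delta).$$
The function $b$ is increasing, and $b(\alpha_1)\ge(1-2\delta-\delta\log(1/\delta))\varphi$. Letting $\delta\to0$ slowly enough completes the proof. ∎

## 5 Conclusion

Under (A1) and (B), parameter-free instance optimality meets two obstructions. The resolution limit at $\Gamma=1$ is a failure on typical graphs, caused by the unknown number of clusters. The floor $(1-\alpha_1)^n$ comes from nearly empty clusters under i.i.d. memberships, and it persists when $K$ and $\alpha$ are known.

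We leave open the boundary $\Gamma\to1$, small clusters with $nD=O(\log n)$, and the question of which part of the region $\Gamma>1$ can be reached in polynomial time.

## Appendix A. Lemmas Regarding the Divergences

For all distributions, $H^2\le2R_{1/2}$ and $0\le R_t\le t\,\mathrm{kl}$. For comparable $x,y$, a termwise Taylor expansion gives
$$\mathrm{kl}(x,y)\le CH^2(x,y),\qquad\sum_\ell(x_\ell+y_\ell)\log^2(x_\ell/y_\ell)\le CH^2(x,y). \tag{3}$$
Any two of the $p(i,j)$, or of their averages, satisfy $H^2\le2L\bar p$. Hence they satisfy $R_t\le C\bar p$.

**Lemma A.1.** *Under (A1):*

*(a) $e^{-C\bar p}D\le E\le D$.*

*(b) $\mathbb Ee^{-\Delta}\le K^2e^{-nE}$.*

*(c) $G_f\ge c\,m\,nD$ for every merger, and $\Gamma\ge c\,mD/\bar p$.*

*(d) If (A2) holds, then $D\ge c\,\alpha_1\bar p$.*

*Proof.* (a) For numbers $r_k\in[0,C\bar p]$,
$$\sum_k\alpha_kr_k\ge-\log\sum_k\alpha_ke^{-r_k}\ge\sum_k\alpha_k(1-e^{-r_k})\ge e^{-C\bar p}\sum_k\alpha_kr_k .$$

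(b) For each $t$, we have $\mathbb Ee^{-\Delta_{ij}}\le\big(\sum_k\alpha_ke^{-R_t(p(i,k),p(j,k))}\big)^n$. Optimize over $t$ and sum over $i\ne j$.

(c) Take $i\ne j$ with $f(i)=f(j)$, and keep only these two rows in (1). By $\mathrm{kl}\ge H^2$, the triangle inequality and (3),
$$G_f\ge\frac{n^2\alpha_1}4\sum_k\alpha_kH^2(p(i,k),p(j,k))\ge c\,m\,nD.$$
The bound on $\Gamma$ follows from $D_f\le C\bar p$.

(d) Use $R_{1/2}\ge H^2/2$, together with $(\sqrt a-\sqrt b)^2\ge(a-b)^2/(4\bar p)$ for $a,b\le\bar p$. ∎

The next lemma restates the classical arguments of Chernoff and Stein.

**Lemma A.2.** *Let $P=\bigotimes_wx_w$ and $Q=\bigotimes_wy_w$, with $x_w,y_w$ uniformly comparable.*

*(a) With $I=\max_t\sum_wR_t(x_w,y_w)$, we have $\sum\min\{P,Q\}\ge e^{-I-C\sqrt I}$.*

*(b) Let $\xi,\lambda>0$ and $\sum_w\mathrm{kl}(x_w,y_w)\le(1-2\xi)\lambda$. If a $[0,1]$-valued function $\psi$ has $\mathbb E_Q\psi\le e^{-\lambda}$, then $\mathbb E_P\psi\le e^{-\xi\lambda}+C/(\xi^2\lambda)$.*

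*Proof.* Let $Z=\log(P/Q)$.

(a) We may assume $I>0$. The maximizer $t$ is then interior. Under the product law $e^IP^{1-t}Q^t$, the variable $Z$ has mean zero, and it has variance at most $CI$ by (3). Now use $\min\{P,Q\}\ge P^{1-t}Q^te^{-|Z|}$ and Jensen's inequality.

(b) We have
$$\mathbb E_P\psi\le e^{(1-\xi)\lambda}\mathbb E_Q\psi+P(Z>(1-\xi)\lambda).$$
Under $P$, the mean of $Z$ is at most $(1-2\xi)\lambda$, and its variance is at most $C\lambda$ by (3). Apply Chebyshev's inequality. ∎

**Lemma A.3.** *Let $x,y$ be comparable, and let $x',y'$ be arbitrary positive distributions. Put $H=H(x,y)$ and $s^2=H^2(x,x')+H^2(y,y')$. For all $t\in[0,1]$ and $\chi\ge1$,*
$$R_t(x',y')\ge R_t(x,y)-C(Hs+s^2), \tag{4}$$
$$\min\{R_t(x',y'),\chi H^2(x',y')\}\le R_t(x,y)+C(Hs+\chi s^2). \tag{5}$$

*Proof.* Let $g(a,b)=(1-t)a^2+tb^2-a^{2-2t}b^{2t}$. Then
$$1-e^{-R_t(x,y)}=\sum_\ell g(\sqrt{x_\ell},\sqrt{y_\ell}).$$
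Suppose $a/b$ is bounded above and below, and let $z$ be the distance from $(a,b)$ to $(a',b')$. We claim that
$$|g(a',b')-g(a,b)|\le C(|a-b|z+z^2).$$
If $z\ge\min\{a,b\}/2$, both values of $g$ are $O(z^2)$. Otherwise both points lie in a fixed cone of bounded ratios. On that cone the Hessian of $g$ is bounded, uniformly in $t$, and the gradient vanishes on the diagonal. Taylor's formula proves the claim.

Summing over $\ell$ and applying Cauchy–Schwarz gives
$$|e^{-R_t(x',y')}-e^{-R_t(x,y)}|\le C(Hs+s^2).$$
Since $e^{-R_t(x,y)}\ge c$, this proves (4). It also proves (5) when $s$ is below a small constant $s_0$. For $s\ge s_0$, the left side of (5) is at most $2\chi\le2\chi s^2/s_0^2$. ∎

**Lemma A.4.** *Let $x_1,\dots,x_r$ be comparable, with positive weights $w_i$ and weighted mean $\bar x$. For every distribution $z$ and every $t\in(0,1)$,*
$$\sum_iw_iR_t(x_i,z)\ge t(1-Ct)\sum_iw_i\,\mathrm{kl}(x_i,\bar x).$$

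*Proof.* We may assume $Ct<1$. We have
$$R_t(x_i,z)\ge\sum_\ell\big[(1-t)x_{i\ell}+tz_\ell-x_{i\ell}^{1-t}z_\ell^t\big].$$
Each bracket decreases as $z_\ell$ moves toward $x_{i\ell}$. We may therefore clip $z_\ell$ to $[\min_ix_{i\ell},\max_ix_{i\ell}]$. After clipping, $u=\log(z_\ell/x_{i\ell})$ is bounded.

With $F(u)=e^u-1-u$, the bracket equals
$$x_{i\ell}\,[tF(u)-F(tu)]\ge t(1-Ct)\,x_{i\ell}F(u).$$
For each $\ell$, the sum $\sum_iw_ix_{i\ell}F(\log(z_\ell/x_{i\ell}))$ is minimized at $z_\ell=\bar x_\ell$. These minima add up to $\sum_iw_i\,\mathrm{kl}(x_i,\bar x)$. ∎

## Appendix B. Performance Analysis of CAC: Proof of Proposition 4.2

Fix a $\delta$-typical $\sigma$, so that $\Delta\ge\delta nD=\omega(\log n)$. All bounds below hold for large $n$, uniformly in $\sigma$ and in the candidate.

Write $p_{uv}=p(\sigma(u),\sigma(v))$. Let $\Lambda_0$ and $S_0$ be the log-likelihood and the separation of $(\sigma,p)$. By (3), $S_0/2\le\Delta\le CS_0$.

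### B.1 Preliminaries

**The true candidate.** For $\ell\ge1$, set
$$\tilde p(i,j,\ell)=n^{-3}\big(\lfloor(n^3-L-1)p(i,j,\ell)\rfloor+1\big),$$
and give the remaining mass to label 0. Then $\tilde p\ge(1-(L+1)n^{-3})p$ entrywise, and $H^2(p(i,j),\tilde p(i,j))=O(n^{-3})$. Hence $\theta_0=(\sigma,\tilde p)$ satisfies (2), and
$$\Lambda(\theta_0)\ge\Lambda_0-1,\qquad T(\theta_0)\ge\Delta-1. \tag{6}$$
For the second bound, note that $\chi\to\infty$ for $\theta_0$. By (3) and (4), each term in $T(\theta_0)$ is then at least $R_t(p_{uw},p_{vw})-O(n^{-3/2})$.

**Misfit.** For a candidate $\theta=(\tau,q)$ with $N$ cells, put
$$M_u=\sum_{w\ne u}H^2(p_{uw},q_{uw}),\qquad M=\tfrac12\sum_uM_u,\qquad h=h(\sigma,\tau).$$
A pair of nodes is *split* if it shares a cluster but not a cell. It is *joined* if it shares a cell but not a cluster. Let $h_{\rm sp}$ and $h_{\rm jn}$ be the largest numbers of disjoint pairs of each kind, so that $h\le h_{\rm sp}+h_{\rm jn}$.

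For a split pair $\{u,v\}$, the triangle inequality gives $S(\theta)\le2M_u+2M_v+4$. For a joined pair, it gives the same bound on $S_0$. Summing over disjoint pairs yields
$$5M\ge h_{\rm sp}S(\theta),\qquad5M\ge h_{\rm jn}S_0,\qquad5M\ge h\min\{S(\theta),S_0\}. \tag{7}$$
By (2), it follows that $M\ge160h\log n$. If $h\ge1$, we also have $M\ge40LN^2\log n$. Indeed, a split pair exists when $N>K$, and $S_0\ge200LN^2\log n$ when $N\le K$.

**Counting.** Outside the $2h$ nodes of a largest family of disjoint split or joined pairs, $\tau$ is constant on each cluster. So there are at most $n^{4h+K+3LN^2}$ candidates with given $h$ and $N$.

When $h\ge1$, the two bounds on $M$ give $M/4\ge(20h+5LN^2)\log n$. When $h=0$, we have $N=K$. Therefore
$$\sum_\theta n^{-5h-4LN^2}\le n^K,\qquad\sum_\theta e^{-M/4}\le n^C. \tag{8}$$

**Chernoff bound.** For each candidate, each real $x$ and each $t\in[0,1]$,
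$$\mathbb P\big(\Lambda(\theta)-\Lambda_0\ge x\mid\sigma\big)\le\exp\Big(-tx-\sum_{u<v}R_t(p_{uv},q_{uv})\Big). \tag{9}$$
Take $t=1/2$, and use $R_{1/2}\ge H^2/2$ and (8). With probability at least $1-n^Ce^{-\Delta}$,
$$\Lambda(\theta)-\Lambda_0\le2\Delta-M/2\quad\text{for all candidates }\theta. \tag{10}$$

CAC is correct if the following three statements hold:

1. The candidate $\theta_0$ is acceptable.
2. No candidate with $N=K$ and $h\ge1$ has $\Lambda(\theta)\ge\Lambda_0-1$.
3. No candidate with $N<K$ is acceptable.

We bound their failure probabilities in turn.

### B.2 The True Candidate Is Acceptable

If $\theta_0$ is not acceptable, then by (6) some candidate satisfies
$$\Lambda(\theta)-\Lambda_0\ge\Delta-2+(5h+4LN^2)\log n.$$
By (9) with $t=1$ and by (8), this has probability at most $n^Ke^{2-\Delta}$.

### B.3 Wrong Partitions with $K$ Cells

On the event (10), a candidate violating statement 2 has $M\le5\Delta$. Fix any candidate with $N=K$, $h\ge1$ and $M\le5\Delta$.

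By (7), $h_{\rm jn}=O(1)$. After removing $O(1)$ nodes, each cell therefore meets at most one cluster, and all $K$ clusters survive. Up to renaming the cells, $\tau=\sigma$ outside $O(1)$ nodes. Hence there are $n^{O(1)}$ such candidates.

Choose a node $v$ with $\sigma(v)=i$ and $\tau(v)=j\ne i$. By averaging, some node $u$ with $\sigma(u)=\tau(u)=j$ has
$$M_u\le\frac{2M}{n_j-O(1)}=o(\Delta).$$
Note that $q_{vw}=q_{uw}$ for all $w$. Let $t$ attain $\Delta_{ij}$, and apply (4) with $x=x'=p_{vw}$, $y=p_{uw}$ and $y'=q_{uw}$. By Cauchy–Schwarz,
$$\sum_{w\ne u,v}R_t(p_{vw},q_{vw})\ge\Delta_{ij}-C\big(1+\sqrt{\Delta_{ij}M_u}+M_u\big)\ge(1-o(1))\Delta.$$
By (9) and a union bound, the probability that (10) holds and statement 2 fails is at most $e^{-(1-o(1))\Delta}$.

### B.4 Candidates with Too Few Cells

Let $N<K$, and abbreviate $S=S(\theta)$ and $T=T(\theta)$. Each cluster has at least $\delta m/K$ nodes in some cell, and two clusters must share such a cell. By (7),
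$$M\ge\frac{\delta mS_0}{5K}=\omega(\Delta).$$
If $\theta$ is acceptable, comparison with $\theta_0$ gives
$$\Lambda(\theta)-\Lambda_0\ge-T-W,\qquad W=1+(5h+4LK^2)\log n. \tag{11}$$
We have $W\le M/32+o(M)$. So (10) and (11) together imply $M\le3T$.

Fix any candidate with $N<K$ and $M\le3T$. In particular, $T=\omega(\Delta)$. We show that (11) is unlikely for it.

**Step 1: all cells are large.** Since $T\le\chi S$, (7) gives $h_{\rm sp}\le15\chi$. Let $X$ be the set of nodes in a largest family of disjoint split pairs. Then $|X|\le0.3\log\nu<\nu$.

The smallest cell thus contains a node outside $X$. It then contains every node of that node's cluster outside $X$. Hence $\nu\ge\delta m-|X|$, and so $\nu\ge\delta m/2\to\infty$. It follows that
$$\chi\ge1,\qquad\chi/\nu\to0,\qquad\chi\le\log n=o(T).$$

**Step 2: the candidate is almost a merger.** In two cells attaining $S$, choose nodes $u,v$ with $M_u,M_v\le6T/\nu$. By (5) and (3),
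$$T\le C\sum_wH^2(p_{uw},p_{vw})+C\chi(M_u+M_v+1).$$
By the triangle inequality, the sum is at most $3(S+M_u+M_v)+4$. Therefore $T\le CS+o(T)$, and (7) improves to $|X|=O(1)$.

Consequently $\tau=f\circ\sigma$ outside $X$ for some merger $f$, and there are $n^{O(1)}$ such candidates. Moreover, $h\le O(1)+15T/S_0$. Since $S_0=\omega(\log n)$, this gives $W=o(T)$.

**Step 3: its tolerance is bounded by the exponent of the merger.** Outside $X$, the number of ordered pairs of distinct nodes from clusters $i$ and $j$ is at least
$$(1-o(1))\,\delta^2n^2\alpha_i\alpha_j. \tag{12}$$
By (12) and the convexity of $H^2$,
$$n^2\sum_{a,b}\alpha^f_a\alpha^f_bH^2(p^f(a,b),q(a,b))\le CM\le CT.$$
Cell $b$ has at most $(1+o(1))n\alpha^f_b/\delta$ nodes. In particular, $n\alpha^f_a\ge c\nu$ for every $a$, and so
$$n\sum_b\alpha^f_bH^2(p^f(a,b),q(a,b))\le CT/\nu .$$
Take a pair $a,a'$ attaining $D_f$. Apply (5) with $x=p^f(a,b)$, $y=p^f(a',b)$, $x'=q(a,b)$ and $y'=q(a',b)$, and sum over all nodes. This gives
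$$T\le\frac{1+o(1)}\delta\Big(nD_f+C\sqrt{nD_f\,T/\nu}+C\chi T/\nu\Big).$$
By Step 1, $T\le(1+o(1))nD_f/\delta$. Since $\liminf\delta^3\Gamma>1$, there is a fixed $\xi>0$ such that
$$\delta^2G_f\ge(1+2\xi)T.$$

**Step 4: it is rejected.** By (12) and Lemma A.4, applied to each pair of cells,
$$\sum_{u<v}R_t(p_{uv},q_{uv})\ge(1-o(1))\,t(1-Ct)\,\delta^2G_f .$$
Fix a small enough $t>0$. By (9), the event (11) then has probability at most $e^{-t\xi T}=e^{-\omega(\Delta)}$. A union bound over the $n^{O(1)}$ candidates preserves this estimate.

Adding the failure probability of (10) to the bounds in B.2–B.4 proves Proposition 4.2. ∎

### B.5 Proof of Theorem 1.2(iv)

Run Algorithm 1 with $T(\theta)$ replaced by $(N+1)\log n$. With high probability, $\sigma$ is $\tfrac12$-typical.

The argument of B.2 now gives failure probability $O(1/n)$, and B.3 is unchanged. In B.4, the conditions $M\le3T=O(\log n)$ and $M=\omega(\Delta)$ are incompatible. So on the event (10), no candidate with too few cells is acceptable. No assumption on $\Gamma$ is used. ∎

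## Appendix C. Proofs of Proposition 1.1 and the Corollaries

### C.1 Proof of Proposition 1.1

**(i) The level.** Let $i,j$ attain $D$. Obtain $\sigma'$ from $\sigma$ by moving a uniformly chosen node of cluster $i$ to cluster $j$. At a configuration with sizes $(n_k)$, the law of $\sigma'$ has density
$$\frac{n_j\alpha_i}{(n_i+1)\alpha_j}$$
with respect to the law of $\sigma$. This density tends to 1 in probability.

Hence there are two configurations that differ by one such move, have sizes $(1+o(1))n\alpha_k$, and both satisfy the level bound. Their partitions differ. Lemma A.2(a) gives $2e^{-\lambda}\ge e^{-(1+o(1))nD}$.

**(i) The expectation.** Let $i,j$ attain $E$. Consider the hypotheses $(\sigma(1),\sigma(2))=(i,i)$ and $(\sigma(1),\sigma(2))=(j,i)$. Each has probability at least $\alpha_1^2\ge n^{-2}$, and a correct partition distinguishes them.

The pairs $(\sigma(w),A_{1w})$, $w\ge3$, are i.i.d., with laws $\alpha_kp(i,k,\ell)$ and $\alpha_kp(j,k,\ell)$ respectively. The two laws of $A_{12}$ are within a factor $\eta$. Everything else has the same conditional law under both hypotheses. Lemma A.2(a), with $I=(n-2)E$, gives
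$$\mathbb E[\varepsilon^\pi]\ge\eta^{-1}n^{-2}e^{-nE-C\sqrt{nE}}=e^{-(1+o(1))nE}.$$

**(ii)** Fix any $\sigma$, possibly with empty clusters, and put $\zeta=d^{-1/4}$. The bound (9) applies to $(\tau,p)$ for every assignment $\tau$ of the nodes to $[K]$. Let $r$ be the number of nodes where $\tau\ne\sigma$.

Suppose first that $r>\zeta n$. Then at least $\zeta n/K^2$ nodes move from one cluster $i$ to one cluster $j\ne i$. At $t=1/2$, the pairs among them contribute $\Omega(n\sqrt d)$ to the exponent in (9). All such $\tau$ together therefore have probability $e^{-\omega(n)}$ of matching the true likelihood.

Suppose next that $1\le r\le\zeta n$. Keep only the pairs made of a moved node and an unmoved node. A node moved from $i$ to $j$ contributes at least
$$\sum_kn_kR_t(p(i,k),p(j,k))-C\zeta d.$$
For $r=1$, choose the best $t$. For $r\ge2$, choose $t=1/2$. Since $R_t$ is concave and nonnegative in $t$, the displayed sum is then at least $\Delta/2$.

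Put $z=nKe^{-\Delta/2+C\zeta d}$. The probability that some such $\tau$ matches the true likelihood is at most
$$\min\Big\{1,\ z^2+\sum_{r\ge2}z^r\Big\}\le4z^2=e^{-\Delta+o(d)}.$$
Average over $\sigma$ with Lemma A.1(b), and use $nE\asymp d=\omega(\log n)$. ∎

### C.2 Proof of Corollary 1.4

By Lemma A.1(c) and (d), condition (B) holds and $\Gamma\ge cn$. Part (i) therefore follows from Theorem 1.3(ii).

For (ii), identify each array with its matrix of edge probabilities. Let $\varphi'=-\log(1-\frac32\alpha_1)>\varphi$. Choose $a\in(0,1/4]$ with
$$\log\frac1{1-a}<\min\{\varphi',r\}-\varphi .$$
For a small $\xi>0$, define the two matrices as follows.

- In $p'$, set $p'_{22}=a$, set $p'_{kk}=1-k\xi$ for $k\ne2$, and set all off-diagonal entries to $\xi$.
- Let $p''$ equal $p'$, except that $p''_{11}=\xi$ and $p''_{12}=p''_{21}=1-\xi$.

Both matrices satisfy (A1)–(A3) and the hypotheses of Proposition 1.1(ii). They have the same reduced model $(\alpha^-,p^-)$.

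Taking $t=1/2$ gives $e^{-E}\le\max_{i\ne j}\sum_k\alpha_kB(p_{ik},p_{jk})$. In the limit $\xi\to0$, any two rows of either matrix have $B=0$ in one column. In a second column, they have $B\le\sqrt{1-a}$ for $p'$, and $B\le\sqrt a\le1/2$ for $p''$. Therefore
$$\liminf_{\xi\to0}E(\alpha,p')>\varphi,\qquad\liminf_{\xi\to0}E(\alpha,p'')\ge\varphi'.$$
For $p'$ we also have $J\le\mathrm{kl}(\xi,a)$, which tends to $\log\frac1{1-a}$. We can thus fix $\xi$ so that
$$E(\alpha,p')>\varphi,\qquad J<\mu:=\min\{E(\alpha,p''),r\}-\varphi .$$

Suppose $\pi$ meets the stated bound on $p''$. Cluster 1 is empty with probability $e^{-n\varphi}$, and given this event the data follow $(\alpha^-,p^-)$. So the expected error of $\pi$ on $(\alpha^-,p^-)$ is at most $e^{-(1-o(1))n\mu}$.

By Theorem 1.3(i), its expected error on $p'$ is at least $e^{-n\varphi}$. Since $\varphi<\min\{E(\alpha,p'),r\}$, it violates the stated bound on $p'$. ∎

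### C.3 Proof of Corollary 1.5

By Lemma A.1(c) and (d), and by (B),
$$\Gamma\ge c\max\{m^2/n,\ m\log n/d\}.$$
So $\Gamma\to\infty$ when $m=\omega(m_*)$. Part (i) follows from Theorems 1.2(ii) and 1.3(ii), since $n\varphi\ge m$ and $nE=O(d)$.

For (ii), let $\rho=d/(3n)\le1/4$ and $x=m/n$. The two-cluster instance has equal proportions and edge matrix $q$. The three-cluster instances have edge matrix $p_\gamma$, with $0<\gamma\le1$:
$$q=\rho\begin{pmatrix}2&1\\1&3\end{pmatrix},\qquad p_\gamma=\rho\begin{pmatrix}1&2&1+\gamma\\2&2&1\\1+\gamma&1&3\end{pmatrix}.$$
These matrices satisfy (A1)–(A3), uniformly in $\gamma$. With either choice of proportions below, $nD\ge c\gamma^2d$.

Suppose $m=o(m_*)$. Take $\alpha=(x,\frac12-x,\frac12)$ and $\gamma^4=\log n/(md)$. Then $\gamma^2d=\omega(\log n)$, so (B) holds. The merger $f$ of clusters 1 and 2 has $\alpha^f=(\frac12,\frac12)$ and
$$G_f(q)=O(m^2\rho+m\gamma^2d)=O\Big(d\,\frac{m^2}n+d\sqrt{\frac{m\log n}d}\Big)=o(d).$$
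By Markov's inequality, $\pi$ has level $\Omega(d)$ on the two-cluster instance. Proposition 4.1 gives the first defect.

Suppose $m=o(d)$. Take $\alpha=(x,\frac{1-x}2,\frac{1-x}2)$ and a small constant $\gamma$. The reduced model is the two-cluster instance, and $nJ\le C\gamma^2d$. For $\gamma$ small enough, Theorem 1.3(i) gives
$$\mathbb E[\varepsilon^\pi]\ge(1-x)^n=e^{-(1+o(1))m}.$$
By Proposition 1.1(ii), maximum likelihood with known $p$ has expected error $e^{-\Omega(d)}$ on this instance. ∎
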